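\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\Qbar}{\overline{\mathbb Q}}
\newcommand{\M}{\mathcal M}

\title{Algebraic points on logarithmic Voronoi boundaries\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tie is a positive data vector with more than one maximum likelihood estimate. The ties of an algebraic model can be Zariski dense. We study the ties with algebraic coordinates, which include all ties at count data, for models with algebraic coefficients. For a general complete intersection in $\Delta_{n-1}$ with degrees at least $3n^2$, only finitely many pairs of model points tie at algebraic data. For a hypersurface of this kind, all but finitely many ties are transcendental. For every irreducible curve, the algebraic ties lie on finitely many hyperplanes. For an arbitrary model, algebraic points are discrete on the regular, positively curved tie boundaries of a cell. These results follow from a finiteness theorem, valid in all dimensions outside an anomalous locus, for tangencies between a subvariety of a torus and torsion cosets.
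\end{abstract}

\section{Introduction}

A statistical model divides the probability simplex into logarithmic Voronoi cells. The cell at a model point $p$ collects the data for which $p$ maximizes the likelihood. Where two cells meet, the maximum likelihood estimate is not unique. We call such a data vector a \emph{tie}.

Ties have measure zero, but this says nothing about actual samples. An empirical distribution is a vector of counts divided by the sample size, and rational points have measure zero too. Algebraic statistics therefore uses a stronger notion: a property holds for generic data if it holds outside an algebraic hypersurface \cite{CHKS,HS}. The Euclidean nearest point on a variety is unique in this sense, because the exceptional set is semialgebraic. Alexandr \cite{A} showed that likelihood behaves differently: the ties of a cuspidal cubic in $\Delta_2$ contain a branch that lies on no algebraic curve. For a union of two lines, she also showed that one particular tie is a transcendental point, by combining a $3$-adic argument with the Gelfond--Schneider theorem. Taken together, the two examples raise an arithmetic question. Although ties can be Zariski dense, is the estimate still unique for generic \emph{count} data? We show that it is for two large classes of models, in simplices of every dimension.

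Alexandr and Heaton \cite{AH} defined logarithmic Voronoi cells and proved their convexity. Through Baker's theorem, our question about these cells becomes one about tangencies between a subvariety of a torus and algebraic subgroups. Finiteness of such tangencies was proved for plane curves by March\'e and Maurin \cite{MM}, and for curves in any torus by Ballini, Capuano, and Ottolini \cite{BCO}. Both papers raise the problem of going beyond curves. Amoroso, Sombra, and Zannier \cite{ASZ} studied tangencies between a hyperplane and one-dimensional subgroups. For a variety of higher dimension, Habegger's bounded height theorem \cite{Hab} applies to subgroups of at most complementary dimension. Likelihood ties involve subgroups of all dimensions.

\subsection*{Main results}

All models have real algebraic coefficients, and all ties have positive coordinates.

Consider a complete intersection of codimension $c$ in $\Delta_{n-1}$, with equations of degree at least $3n^2$ chosen from a suitable nonempty Zariski open set. We prove that only finitely many pairs of its cells share an algebraic tie (Theorem~\ref{thm:ci}). These ties lie in finitely many affine subspaces of dimension at most $c-1$. In particular, \emph{on a general hypersurface of degree at least $3n^2$, all but finitely many positive empirical distributions have a unique maximum likelihood estimate}. Excluding one count vector at a time does not give this conclusion, since the countably many excluded families of models could contain every model with algebraic coefficients. Real ties, on the other hand, can be plentiful. Away from them the estimate is a continuous map onto the positive part of the model, so they separate the open simplex whenever that part is disconnected.

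For curves, no assumption of genericity, degree, or smoothness is needed. The algebraic ties of any geometrically irreducible curve in $\Delta_{n-1}$ lie on finitely many hyperplanes (Theorem~\ref{thm:curves}). This includes the cusp of \cite{A}.

For an arbitrary model, we consider a wall along which two analytic branches of critical points have equal likelihood. Where its curvature is nonzero, its algebraic points can accumulate only on finitely many rational hyperplanes. If the wall bounds a cell, they do not accumulate at any point of nonzero curvature (Theorem~\ref{thm:walls}).

The common source of these results is Theorem~\ref{thm:main}. It implies that a smooth subvariety of a torus over $\Qbar$ meets torsion cosets non-transversally in only finitely many algebraic points outside a Zariski closed anomalous locus. The key observation is that tangency makes one multiplicative relation locally redundant. This gains a factor in B\'ezout's inequality, and allows us to run the method of Bombieri, Masser, and Zannier \cite{BMZ99} on a polar variety that moves with the subgroup. We then apply Habegger's height inequality to the whole family of polar varieties. As in \cite{ASZ,BCO}, we exploit the fact that the tangency equations have height logarithmic in the exponents.

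The anomalous locus can be the whole variety. We do not prove that the algebraic ties of \emph{every} model lie on finitely many hyperplanes, and we give no explicit bound on the number of exceptions.

\section{Preliminaries}

Write $\Delta^\circ$ for the set of points with positive coordinates in the probability simplex $\Delta_{n-1}\subset\R^n$. A \emph{model} $\M$ is the zero set in $\Delta_{n-1}$ of polynomials with real algebraic coefficients. We always assume that $\M$ meets $\Delta^\circ$. For $u\in\Delta^\circ$, the log-likelihood $\ell_u(p)=u\cdot\log p$ attains its maximum on $\M$, and all maximizers lie in $\Delta^\circ$. The cell $\operatorname{logVor}_\M(p)$ consists of the $u$ for which $p$ is a maximizer. A \emph{tie} is a point of $\Delta^\circ$ lying in the cells of two different model points. A point is \emph{algebraic} if its coordinates lie in $\Qbar\subset\C$.

Let $G=(\C^*)^n$. For $y\in G$ and $\lambda\in\Z^n$, put $y^\lambda=\prod_i y_i^{\lambda_i}$, and let
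$$
\Gamma(y)=\{\lambda\in\Z^n: y^\lambda\text{ is a root of unity}\}.
$$
This is a primitive sublattice of $\Z^n$, and $\Gamma(y)_\C$ denotes its complex span. A \emph{torsion coset} is a translate of a subtorus by a point of finite order. A subspace of $\C^n$ is \emph{rational} if it is spanned by integer vectors. For a subspace $L$, the notation $L\cdot d\log y=0$ means that $\sum_i\lambda_i\,dy_i/y_i=0$ for all $\lambda\in L$.

An \emph{arc} is a holomorphic map from a disk. A sequence is \emph{generic} in an irreducible variety if each proper Zariski closed subset contains only finitely many of its terms. By Noetherianity, every sequence in a variety has a subsequence that is generic in some irreducible subvariety. Recall also that an irreducible complex variety is not a countable union of proper closed subsets.

We write $h(x)=\sum_v n_v\log\max(1,|x_1|_v,\ldots,|x_N|_v)$ for the absolute Weil height. Here $v$ runs over the places of a number field containing the $x_i$, with the usual normalized weights $n_v$. If $y\in(\Qbar^*)^e$ and $A$ is a real matrix with $e$ columns, we put
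$$
h_A(y)=\sum_v n_v\,\bigl\|A\log|y|_v\bigr\|_\infty .
$$
This is a seminorm in $A$. It satisfies $h_A(y)\ll\|A\|\,h(y)$, where $\ll$ denotes an inequality up to a constant factor. For an integer matrix $M$, let $y^M$ be the vector of monomials given by its rows. Then $h(y^M)\le h_M(y)$.

We rely on five known results.

\begin{theorem}\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Baker \cite[Theorem 2.1]{Baker})} If $y$ is algebraic with positive real coordinates, $u\in\Qbar^n$, and $u\cdot\log y=0$, then $u\in\Gamma(y)_\C$.
\item[(b)] \textup{(Delsinne \cite[Th\'eor\`eme 1.6]{Del})} For $m\ge1$ and $\varepsilon>0$, all multiplicatively independent $a_1,\ldots,a_m\in\Qbar^*$ satisfy
$$
h(a_1)\cdots h(a_m)\gg_{m,\varepsilon}[\Q^{\rm ab}(a_1,\ldots,a_m):\Q^{\rm ab}]^{-1-\varepsilon},
$$
where $\Q^{\rm ab}$ is the field generated by the roots of unity.
\item[(c)] \textup{(Laurent \cite{Lau})} An irreducible closed subvariety of a torus with a Zariski dense set of torsion points is a torsion coset.
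\item[(d)] \textup{(Maurin \cite{Mau})} An irreducible curve in a torus, defined over $\Qbar$ and contained in no proper algebraic subgroup, has only finitely many points $y$ with $\operatorname{rank}\Gamma(y)\ge2$.
\item[(e)] \textup{(Ax \cite{Ax})} If $z_1,\ldots,z_m$, with $m\ge1$, are holomorphic on a disk and $\Q$-linearly independent modulo constants, then $\C(z_1,\ldots,z_m,e^{z_1},\ldots,e^{z_m})$ has transcendence degree at least $m+1$ over $\C$.
\end{enumerate}
\end{theorem}

For an irreducible variety $Z$ with a morphism $r:Z\to G$, let $R(Z)$ be the rational subspace spanned by those $\lambda\in\Z^n$ for which $r^\lambda$ is constant on $Z$. The next lemma is standard.

\begin{lemma}\label{lem:ax}
Put $R=R(Z)$.
\begin{enumerate}
\item[(a)] For $\lambda\in\C^n$, the form $\lambda\cdot d\log r$ vanishes on the smooth locus of $Z$ if and only if $\lambda\in R$.
\item[(b)] If $Z$ is the Zariski closure of a nonconstant arc along which $L\cdot d\log r=0$, then
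$$
\dim Z\ge 1+\dim\,(L+R)/R .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
If the form in (a) vanishes, its residues give $\sum_i\lambda_i\operatorname{ord}_D(r_i)=0$ for every prime divisor $D$ on a normal projective model of $Z$. The solutions of this linear system are spanned by integer vectors $\mu$. Each such $r^\mu$ has no zeros or poles, so it is constant. The converse is clear.

Part (b) is trivial if $R=\C^n$. Otherwise, the functions $\log r_i$ on the arc span a $\Q$-vector space of dimension $n-\dim R\ge1$ modulo constants. The vector $\log r$ stays in an affine space of dimension $n-\dim(L+R)$. Ax's theorem gives $n-\dim R+1\le n-\dim(L+R)+\dim Z$.
\end{proof}

\section{Tangencies with torsion cosets}

This section contains the arithmetic part of the argument. A \emph{critical system} $(V,r,W)$ consists of a locally closed algebraic set $V\subseteq\C^N$, a morphism $r:V\to G$, and a Zariski closed set $W\subseteq V\times\PP^{n-1}$ such that
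\begin{equation}\label{eq:critical}
u\cdot d\log r(x)=0\quad\text{along every arc }(x(t),u(t))\text{ in }W.
\end{equation}
Replacing $V$ by the graph of $r$, we may assume that the $r_i$ are among the coordinates of $\C^N$.

Suppose that the system is defined over $\Qbar$. An algebraic point $(x,u)\in W$ is a \emph{special pair} if $u\in\Gamma(r(x))_\C$, and $x$ is then a \emph{special point}. In the basic example, $V\subseteq G$ is smooth, $r$ is the inclusion, and $W$ is the \emph{conormal variety}, consisting of all $(x,u)$ such that $u\cdot d\log x$ vanishes on $T_xV$. The special points are then the algebraic points at which $V$ meets some torsion coset non-transversally.

For a subspace $\Lambda\subseteq\C^n$, define the \emph{polar variety}
$$
V_\Lambda=\{x\in V:(x,u)\in W\text{ for some }u\in\PP(\Lambda)\}.
$$
The condition $x\in V_\Lambda$ is Zariski closed in $(x,\Lambda)$, since $\PP^{n-1}$ is complete. Let $\Lambda$ and $L$ be complex subspaces of the same dimension $k\ge1$. We call $x$ \emph{$(\Lambda,L)$-anomalous} if there is a nonconstant arc in $V_\Lambda$ through $x$ along which $L\cdot d\log r=0$. We call $x$ \emph{anomalous} if this holds for some $\Lambda$ and $L$. The definition is modeled on \cite{BMZ07}. In the basic example, $V_\Lambda$ has expected dimension at most $k-1$, while $L$ imposes $k$ conditions.

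\begin{theorem}\label{thm:main}
Let $(V,r,W)$ be a critical system defined over $\Qbar$.
\begin{enumerate}
\item[(a)] The anomalous points form a Zariski closed subset of $V$, which contains all but finitely many special points.
\item[(b)] Let $(x_j,u_j)$ be an infinite sequence of special pairs with distinct $x_j$. After passing to a subsequence, there are rational subspaces $\Lambda_j$ with
$$
u_j\in\Lambda_j\subseteq\Gamma(r(x_j))_\C,
$$
converging in a Grassmannian to a subspace $L$, such that each $x_j$ is $(\Lambda_j,\Lambda_j)$-anomalous or $(\Lambda_j,L)$-anomalous.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. The first shows that being $(\Lambda,L)$-anomalous is a Zariski closed condition on $(x,\Lambda,L)$, even when the system varies in a family.

\begin{lemma}\label{lem:closed}
Let $T$ be a variety, and let $\mathcal V\subseteq\C^N\times T$ be locally closed, with fibers $\mathcal V_\tau$. Let $r$ consist of $n$ coordinates that do not vanish on $\mathcal V$, and let $L_\tau$ be an algebraic family of subspaces of $\C^n$ of fixed dimension. Consider the points $(x,\tau)$ such that $\mathcal V_\tau$ contains a nonconstant arc through $x$ with $L_\tau\cdot d\log r=0$. They form a Zariski closed subset of $\mathcal V$.
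\end{lemma}

\begin{proof}
We may assume that $T$ is affine and that $L_\tau$ is the row space of a matrix $A(\tau)$ with regular entries. Let $g_i$ be equations for the closure of $\mathcal V$. For $(x,\tau)\in\mathcal V$, let $I$ be the ideal in the ring $\C\{z\}$ of convergent power series generated by the $g_i(x+z,\tau)$ and the entries of $A(\tau)\log\bigl(r(x+z)/r(x)\bigr)$. The arc exists exactly when $0$ is not an isolated zero of $I$.

Put $\delta_m=\dim\C\{z\}/(I+\mathfrak m^m)$, where $\mathfrak m$ is the maximal ideal. If $0$ is isolated, then $\delta_m$ is bounded. Otherwise $\delta_m$ is strictly increasing, by Nakayama's lemma. Thus the arc exists if and only if $\delta_m\ge m$ for all $m$. Each inequality is the vanishing of certain minors of a matrix of Taylor coefficients of the generators. These coefficients are regular functions of $(x,\tau)$.
\end{proof}

The second lemma bounds the multiplicative relations at a special pair $(x,u)$. Let $\lambda_1,\ldots,\lambda_s$ be independent vectors realizing the successive minima of $\Gamma(r(x))$ in the Euclidean norm, in increasing order. Put
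\begin{equation}\label{eq:lambda}
B=|\lambda_1|\cdots|\lambda_s|,\qquad \Lambda=\operatorname{span}_\C(\lambda_1,\ldots,\lambda_k),
\end{equation}
where $k$ is the least index for which this span contains $u$.

\begin{lemma}\label{lem:lattice}
If $x$ is not $(\Lambda,\Lambda)$-anomalous, then $B\ll(1+h(x))^{n^3}$. The implied constant depends only on the system.
\end{lemma}

\begin{proof}
Fix a number field $K_0$ over which the system is defined. Put $K=K_0\Q^{\rm ab}$ and $D=[K(x):K]$. We first bound $D$ in terms of $B$, and then $B$ in terms of $D$.

Consider the set obtained by imposing only the first $k-1$ relations:
$$
W'=\{(x',u')\in W:\ u'\in\PP(\Lambda),\ \ r(x')^{\lambda_i}=r(x)^{\lambda_i}\text{ for }i<k\}.
$$
It is defined over $K$. By B\'ezout's inequality, it has $\ll|\lambda_1|\cdots|\lambda_{k-1}|$ irreducible components. Let $Z$ be a component through $(x,u)$, and write $u'=\sum_{i\le k}c_i\lambda_i$ on $Z$. Equation \eqref{eq:critical} gives $c_k\,d\log r^{\lambda_k}=0$ on the smooth locus of $Z$. By the choice of $k$, the coefficient $c_k$ is nonzero at $(x,u)$. Hence $r^{\lambda_k}$ is also constant on $Z$.

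The projection of $Z$ to $V$ is therefore an irreducible closed subset of $V_\Lambda$ through $x$ on which $r^{\lambda_1},\ldots,r^{\lambda_k}$ are constant. By hypothesis it equals $\{x\}$. Distinct conjugates of $x$ over $K$ thus come from distinct components of $W'$, and so
\begin{equation}\label{eq:D}
D\ll|\lambda_1|\cdots|\lambda_{k-1}|\le B/|\lambda_s|\le B^{1-1/n}.
\end{equation}

Now put $y=r(x)$, $\Gamma=\Gamma(y)$, and $m=n-s$. If $m=0$, then $\Gamma=\Z^n$ and $B=1$. Suppose that $m\ge1$. Modulo torsion, the group generated by the $y_i$ is $\Z^n/\Gamma\cong\Z^m$, and $h$ extends to a norm on $\R^m$. The rows of the matrix of the projection $\Z^n\to\Z^m$ form a basis of $\Gamma^\perp\cap\Z^n$. Since $\Gamma$ is primitive, this lattice has the same covolume as $\Gamma$, which is $\gg B$ by Minkowski's second theorem. By Cauchy--Binet, some $m$ of the $y_i$ have determinant $\gg B$ in absolute value, as vectors in $\Z^m$. Since $h(y_i)\le h(x)$, the unit ball of $h$ has volume $\gg B\,h(x)^{-m}$.

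Applying Minkowski's second theorem to this ball, we find multiplicatively independent $a_1,\ldots,a_m\in K(x)$ with $h(a_1)\cdots h(a_m)\ll h(x)^m/B$. Delsinne's theorem with $\varepsilon=1/n$, followed by \eqref{eq:D}, gives
$$
B\ll h(x)^mD^{1+1/n}\ll h(x)^mB^{1-1/n^2}.
$$
The lemma follows.
\end{proof}

The third lemma is a form of Habegger's height inequality \cite{Hab}. We include a proof, following his method, for the version that we need.

\begin{lemma}\label{lem:height}
Let $Z\subseteq\C^N$ be irreducible and locally closed of dimension $m\ge1$, and let $\psi:Z\to(\C^*)^e$ be a morphism, both defined over $\Qbar$. Let $A$ be a real matrix such that the entries of $A\,d\log\psi$ span the cotangent space at some smooth point of $Z$. Then
$$
h(z)\ll1+h_A(\psi(z))
$$
for all algebraic $z$ in a dense Zariski open subset of $Z$.
\end{lemma}

\begin{proof}
After deleting rows, we may assume that $A$ has $m$ rows and that $A\log\psi$ is biholomorphic on a small open set $\Omega\subset Z$. For a large integer $Q$, choose an integer matrix $M$ whose entries differ from those of $QA$ by at most $1$, and put $\phi=\psi^M$.

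As $Q\to\infty$, the maps $Q^{-1}M\log\psi$ converge locally uniformly to $A\log\psi$. Hence $M\log\psi(\Omega)$ contains a ball of radius $\gg Q$ in $\C^m$. Every point near its center has $\gg Q^m$ translates by $2\pi i\Z^m$ in this ball. It follows that $\phi:Z\to(\C^*)^m$ is dominant of degree $\gg Q^m$.

Let $E$ and $F$ be the two hyperplane classes on the closure of the graph of $\phi$ in $\PP^N\times\PP^m$. They are nef, and $F^m\gg Q^m$. Since $\phi$ is given by forms of degree $O(Q)$, we also have $F^{m-1}E\ll Q^{m-1}$. Siu's criterion \cite[Theorem 2.2.15]{Laz} says that $F-aE$ is big if $F^m>ma\,F^{m-1}E$. This holds for some integer $a\gg Q$. A multiple of $F-aE$ then has a nonzero section, so $h(\phi(z))\ge a\,h(z)-O_Q(1)$ on a dense open set. On the other hand,
$$
h(\phi(z))\le h_M(\psi(z))\le Q\,h_A(\psi(z))+C(1+h(z)),
$$
with $C$ independent of $Q$. Fixing $Q$ so large that $a>C$ completes the proof.
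\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The anomalous locus is closed by Lemma~\ref{lem:closed}, since Grassmannians are complete. The rest of (a) follows from (b).

To prove (b), define $B_j$ and $\Lambda_j$ by \eqref{eq:lambda}. After passing to a subsequence, all $\Lambda_j$ have the same dimension $k$ and converge to a subspace $L$ defined over $\R$. We may also assume that $B_j$ is either bounded or tends to infinity.

\medskip
\noindent\textit{Bounded relations.}
If $B_j$ is bounded, we may assume that $\lambda_1,\ldots,\lambda_k$ and their span $\Lambda$ do not depend on $j$. We may further assume that $(x_j,u_j)$ is generic in an irreducible closed subvariety $Z\subseteq W$. Then $u\in\Lambda$ throughout $Z$.

The map $\phi=(r^{\lambda_1},\ldots,r^{\lambda_k})$ sends every $x_j$ to a torsion point. By Laurent's theorem, the closure $C$ of $\phi(Z)$ is a coset. At a general point $(x,u)$ of $Z$, the map $\phi:Z\to C$ is a submersion. Write $u=\sum c_i\lambda_i$ at this point. By \eqref{eq:critical}, the translation-invariant form with coefficients $c_i$ vanishes on one tangent space of $C$, and hence on all of them. Lemma~\ref{lem:ax}(a) gives $u\in R(Z)$.

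Thus $u$ lies in the rational subspace $\Lambda'=\Lambda\cap R(Z)$ throughout $Z$. The projection of $Z$ to $V$ has positive dimension, lies in $V_{\Lambda'}$, and satisfies $\Lambda'\cdot d\log r=0$. Every $x_j$ is therefore $(\Lambda',\Lambda')$-anomalous, and (b) holds with the constant sequence $\Lambda'$.

\medskip
\noindent\textit{Unbounded relations.}
Suppose that $B_j\to\infty$. If infinitely many $x_j$ are $(\Lambda_j,\Lambda_j)$-anomalous, we are done. Otherwise Lemma~\ref{lem:lattice} gives
\begin{equation}\label{eq:small}
h(x_j)\to\infty\qquad\text{and}\qquad\log B_j=o(h(x_j)).
\end{equation}
Write $L$ as the row space of a real $k\times n$ matrix $A$ containing an identity submatrix. For large $j$, the space $\Lambda_j$ is the row space of a rational matrix $A_j$ with an identity submatrix in the same columns, and $A_j\to A$. Cramer's rule and Hadamard's inequality give $h(A_j)\le\log B_j$.

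Pass to a subsequence such that $z_j=(x_j,A_j)$ is generic in an irreducible closed subvariety $Z\subseteq V\times\C^{k\times n}$. Then $\dim Z\ge1$. For every $(x,A')\in Z$, the point $x$ lies in the polar variety of the row space of $A'$. We claim that the locally defined holomorphic map
$$
\Theta(x,A')=\bigl(A',\,A\log r(x)\bigr)
$$
has rank less than $\dim Z$ at every smooth point of $Z$.

Suppose not. Let $t$ be the list of entries of $A'$ that do not vanish identically on $Z$. On the open set where these entries are nonzero, apply Lemma~\ref{lem:height} to $\psi=(t,r)$ and the block matrix $\operatorname{diag}(I,A)$. For large $j$, it gives
$$
h(x_j)\ll1+h(A_j)+h_A(r(x_j)).
$$
Since $\Lambda_j\subseteq\Gamma(r(x_j))_\C$, we have $A_j\log|r(x_j)|_v=0$ at every place $v$. Hence
$$
h_A(r(x_j))=h_{A-A_j}(r(x_j))\ll\|A-A_j\|\,h(x_j).
$$
Together with \eqref{eq:small}, this yields $h(x_j)=o(h(x_j))$. This contradiction proves the claim.

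On the dense open set where its rank is locally constant, $\Theta$ thus has fibers of positive dimension. By upper semicontinuity of fiber dimension, the same holds at $z_j$. An arc in the fiber through $z_j$ shows that $x_j$ is $(\Lambda_j,L)$-anomalous.
\end{proof}

\section{Complete intersections}

Our first application is to models of arbitrary dimension and codimension. Let $H=\{p\in\C^n:\sum_i p_i=1\}$. Fix integers $1\le c\le n-2$ and $d_1,\ldots,d_c\ge3n^2$. Let $\mathcal F$ be the complex vector space of tuples $f=(f_1,\ldots,f_c)$ of polynomials on $H$ with $\deg f_i\le d_i$.

\begin{theorem}\label{thm:ci}
There is a nonempty Zariski open set $\mathcal U\subseteq\mathcal F$ with the following property. Let $f\in\mathcal U$ have real algebraic coefficients, and suppose that $\M=\{p\in\Delta_{n-1}:f(p)=0\}$ meets $\Delta^\circ$. Then there are only finitely many pairs $p\ne q$ in $\M$ for which
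$$
\operatorname{logVor}_\M(p)\cap\operatorname{logVor}_\M(q)\cap\Delta^\circ
$$
contains an algebraic point. The algebraic ties lie in finitely many affine subspaces of dimension at most $c-1$. In particular, if $c=1$, then there are only finitely many algebraic ties.
\end{theorem}

Let $H^\circ\subset H$ be the open set on which no nonempty subsum of the coordinates vanishes. It contains $\Delta^\circ$. Put $X_f=\{p\in H^\circ:f(p)=0\}$. By Bertini's theorem, $df$ has rank $c$ on $X_f$ for all $f$ in a nonempty Zariski open set $\mathcal F^\circ$. For such $f$, the log-normal space at $p\in X_f$ is
$$
N_p=\{u\in\C^n: u\cdot d\log p\text{ vanishes on }T_pX_f\}.
$$
It has dimension $c+1$ and contains $p$. We obtain a critical system by setting
$$
V_f=\{(p,q)\in X_f^2:p\ne q\},\qquad r=p/q,\qquad W_f=\{(p,q,u):u\in\PP(N_p\cap N_q)\}.
$$

\begin{lemma}\label{lem:general}
For all $f$ in a nonempty Zariski open set $\mathcal U\subseteq\mathcal F^\circ$, this system has no anomalous point.
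\end{lemma}

\begin{proof}
The set of $f\in\mathcal F^\circ$ with an anomalous point is constructible, by Lemma~\ref{lem:closed} and Chevalley's theorem. It is enough to show that it has measure zero. We do this by sampling an anomalous arc at many points and counting dimensions.

\medskip
\noindent\textit{Conditions imposed by points.}
Put $m=n(n+1)/2+1$. At any $2m$ distinct points, the values and first derivatives of a polynomial of degree $4m-1$ can be prescribed arbitrarily. Since $n\ge3$, we have $4m-1\le3n^2$. Conditions on $f$ and $df$ at up to $2m$ distinct points are therefore independent.

Fix $p\in H^\circ$ and $u\in\PP^{n-1}$ with $u\ne[p]$. The covector $u\cdot d\log p$ is then nonzero on $T_pH$. The requirement $f(p)=0$ has codimension $c$. Among matrices $df(p)$ of rank $c$, those whose row space contains this covector have codimension $n-1-c$. Thus the requirements $p\in X_f$ and $u\in N_p$ impose $n-1$ conditions in all.

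\medskip
\noindent\textit{Sampling an arc.}
Suppose that $V_f$ has a $(\Lambda,L)$-anomalous point, with $k=\dim\Lambda=\dim L$, and let $(p(t),q(t))$ be a corresponding arc. On a smaller disk, possibly with a different center, $\Lambda\cap N_{p(t)}\cap N_{q(t)}$ has constant dimension. We can then choose a holomorphic $u(t)$ in its projectivization. Choose logarithms $z=\log p$ and $w=\log q$ in the complex hypersurface $\widetilde H=\exp^{-1}(H^\circ)$. The linear form $b:\lambda\mapsto\lambda\cdot(z-w)$ on $L$ does not depend on $t$. The triples $(\Lambda,L,b)$ form a manifold of dimension $2k(n-k)+k\le m-1$.

Up to exchanging $p$ and $q$, there are four cases. In the first two, we take $m$ values of $t$ for which the $2m$ points $p(t),q(t)$ are distinct. In the last two, we only need the $m$ points $p(t)$ to be distinct. We also avoid the discrete set where $u=[p]$, $u=[q]$, or $p'(t)=0$ holds without holding identically.

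\begin{enumerate}
\item Suppose that $p$ and $q$ both move, and that $u$ is identically equal to neither. The map $(z,w)\mapsto z-w$ is a submersion from $\widetilde H^2$ to $\C^n$ wherever $p\ne q$, because the tangent spaces $p^\perp$ and $q^\perp$ are distinct hyperplanes. Given $(\Lambda,L,b)$, a sample $(z,w,u)$ therefore varies in dimension at most $(2n-2-k)+(k-1)=2n-3$. It imposes $2n-2$ conditions on $f$.

\item Suppose that $p$ and $q$ both move, and that $u=[p]$ identically. Given $(\Lambda,L,b)$, the point $p\in\Lambda\cap H$ varies in dimension at most $k-1$. For each $z$, the point $w$ lies in an affine space of dimension $n-k$. A sample thus varies in dimension at most $n-1$. Since $u\ne[q]$, it imposes $c+n-1\ge n$ conditions.

\item Suppose that $q$ is constant, and that $u$ is not identically $[p]$. Here $k<n$, since $p$ moves. Redefine $b$ as the constant form $\lambda\mapsto\lambda\cdot z$ on $L$. The hypersurface $\widetilde H$ contains no open piece of an affine line, because an identity $\sum_ip_ie^{ta_i}=1$ with $a\ne0$ forces a subsum of the $p_i$ to vanish. Given $(\Lambda,L,b)$, a sample $(z,u)$ therefore varies in dimension at most $(n-k-1)+(k-1)=n-2$. It imposes $n-1$ conditions.

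\item Suppose that $q$ is constant, and that $u=[p]$ identically. Then $p(t)$ moves in the affine $c$-plane $P=N_q\cap H$. We use $P$ in place of $(\Lambda,L,b)$; such planes form a manifold of dimension $(c+1)(n-1-c)\le m-1$. Given $P$, a sample $p$ varies in dimension $c$. It imposes $c+1$ conditions, since $f(p)=0$ and the $c\times c$ matrix $df(p)|_{T_pP}$ is singular.
\end{enumerate}

In each case the samples share a parameter of dimension at most $m-1$. Given this parameter, each sample varies in dimension at most some number $e$ and imposes at least $e+1$ conditions. The analytic space of parameters, samples, and compatible tuples $f$ has dimension at most
$$
(m-1)+me+\dim\mathcal F-m(e+1)=\dim\mathcal F-1.
$$
Its image in $\mathcal F$ has measure zero. There are finitely many cases and values of $k$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
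Take $\mathcal U$ from Lemma~\ref{lem:general}. Let $u$ be an algebraic tie with distinct maximizers $p$ and $q$. They are smooth real points of $X_f$, so $u\in N_p\cap N_q$.

The critical set $\{p'\in X_f:u\in N_{p'}\}$ is finite. Indeed, if it contained a curve, then fixing one of its points and moving another along the curve would produce a $(\C u,\C u)$-anomalous point. Since the critical set is defined over $\Qbar$, both $p$ and $q$ are algebraic. The equation $u\cdot\log(p/q)=0$ and Baker's theorem now show that $(p,q)$ is a special point. By Theorem~\ref{thm:main}(a), there are finitely many such pairs.

The ties belonging to a fixed pair lie in the $c$-plane $N_p\cap H$ and in the hyperplane $\log(p/q)^\perp$. The plane is not contained in the hyperplane, because it contains $p$ and $p\cdot\log(p/q)>0$. Their intersection has dimension at most $c-1$.
\end{proof}

\section{Curves}

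We next treat one-dimensional models, which may be singular and of any degree.

\begin{theorem}\label{thm:curves}
Suppose that $\M\cap\Delta^\circ$ is the set of positive points of a geometrically irreducible closed curve $X\subset G$ defined over $\Qbar\cap\R$. Then the algebraic ties of $\M$ lie on finitely many linear hyperplanes of $\R^n$.
\end{theorem}

\begin{proof}
Suppose not. Then there is a sequence of algebraic ties $u_j$, any $n$ of which are linearly independent. Every proper subspace of $\C^n$ contains only finitely many of them. Let $x_j=(p_j,q_j)$ be a pair of distinct maximizers for $u_j$. We study the Zariski closure of the ratios $y_j=p_j/q_j$, and rule out in turn that it is a curve or a surface.

\medskip
\noindent\textit{The variety of ratios.}
By Lemma~\ref{lem:ax}(a), the form $u_j\cdot d\log p$ is not identically zero on $X$ for large $j$. Each maximizer is a zero of this form or a singular point of $X$, so $x_j$ is algebraic. Since $u_j\cdot\log y_j=0$ and $\log y_j\ne0$, each ratio occurs only finitely often. We may assume that the $y_j$ are distinct and that $x_j$ is generic in an irreducible subvariety $S\subseteq X\times X$. Put $r=p/q$, and let $Y$ be the closure of $r(S)$. It has dimension one or two.

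On $S$, either $p$ is constant, or $p_j$ is a smooth point of $X$ for large $j$. The same holds for $q$. In every case, $u_j\cdot d\log r$ vanishes on $T_{x_j}S$ for large $j$. By generic smoothness, $u_j\cdot d\log y$ vanishes on $T_{y_j}Y$ for large $j$.

Let $T$ be the smallest algebraic subgroup containing $Y$. A monomial that has finite order on $Y$ is constant there, and it equals $1$ because $Y$ has positive points. Thus $T$ is connected. Choose monomial coordinates $T\cong(\C^*)^e$, and work in this torus from now on. The restriction of $u_j\cdot d\log y$ to $T$ has an algebraic coefficient vector $\bar u_j$, which is nonzero for large $j$. The points $y_j$ remain positive and satisfy $\bar u_j\cdot\log y_j=0$. By Baker's theorem, $\bar u_j\in\Gamma(y_j)_\C$.

\medskip
\noindent\textit{A curve of ratios.}
Suppose that $\dim Y=1$. This case can also be deduced from \cite{BCO} and \cite{Mau}. The pairs $(y_j,\bar u_j)$ are special for the smooth locus $V$ of $Y$ with its conormal variety. By Maurin's theorem, $\Gamma(y_j)$ has rank one for large $j$. Let $\lambda_j$ be a generator. By Theorem~\ref{thm:main}(b), the polar variety $V_{\C\lambda_j}$ is infinite for some such $j$. Then $y^{\lambda_j}$ is constant on $Y$, and its value is a root of unity. This contradicts the minimality of $T$.

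\medskip
\noindent\textit{A surface of ratios.}
Suppose that $\dim Y=2$, so that $S=X\times X$. Dividing $X$ by one of its algebraic points, we may assume that $X\subset T$. By the minimality of $T$, no nontrivial monomial on $T$ is constant on $X$. Hence, by Lemma~\ref{lem:ax}(a),
\begin{equation}\label{eq:nonzero}
\lambda\cdot d\log p\not\equiv0\text{ on }X\quad\text{for all nonzero }\lambda\in\C^e.
\end{equation}
Let $V$ be the smooth locus of $X\times X$. Let $W$ consist of the $(p,q,u)$ such that $u\cdot d\log$ vanishes on both $T_pX$ and $T_qX$. The $x_j$ are special for large $j$ and Zariski dense, so Theorem~\ref{thm:main}(a) shows that every point of $V$ is anomalous.

Consider a $(\Lambda,L)$-anomalous point, and let $Z$ be the Zariski closure of a corresponding arc. We have $\dim\Lambda\ge2$, since $V_\Lambda$ is finite by \eqref{eq:nonzero} when $\Lambda$ is a line. If $Z=V$, then $R(Z)=0$, and Lemma~\ref{lem:ax}(b) gives $2\ge1+\dim L\ge3$. So $Z$ is a curve, and the same lemma gives $L\subseteq R(Z)$. There are thus independent $\lambda,\mu\in\Z^e$ such that $r^\lambda$ and $r^\mu$ are constant on $Z$.

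Put $\beta=\mu\cdot d\log p$ and $g=(\lambda\cdot d\log p)/\beta$ on $X$. The rational function $g$ is nonconstant by \eqref{eq:nonzero}. Hence the two-form
$$
d\log r^\lambda\wedge d\log r^\mu=\bigl(g(q)-g(p)\bigr)\,\beta(p)\wedge\beta(q)
$$
is not identically zero on $V$, but it vanishes at every point of $Z$. There are only countably many pairs $(\lambda,\mu)$. The surface $V$ is therefore a countable union of proper closed subsets, which is impossible.
\end{proof}

\section{Curved walls}

Finally, we let $\M$ be any model. Let $\mathcal A$ be a real affine subspace of $\{\sum_i u_i=1\}$, of dimension at least two and defined over $\Qbar\cap\R$. Let $\Omega$ be a connected open subset of $\mathcal A\cap\Delta^\circ$. A \emph{branch} is a real-analytic map $p:\Omega\to\M\cap\Delta^\circ$ whose coordinates are algebraic functions over $\Qbar$, and which satisfies $u\cdot d\log p(u)=0$. The last condition holds if $p$ is constant, or if $p(u)$ is a critical point of $\ell_u$ on a fixed smooth stratum of $\M$.

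Given two branches $p$ and $q$, put $r=p/q$ and
$$
\Phi(u)=\ell_u(p(u))-\ell_u(q(u)),\qquad\text{so that}\qquad d\Phi=\log r\cdot du.
$$
Their \emph{wall} is the smooth hypersurface $S=\{u\in\Omega:\Phi(u)=0,\ d\Phi(u)\ne0\}$. Up to a nonzero factor, its second fundamental form is the restriction to $T_uS$ of
$$
\operatorname{Hess}\Phi(\xi,\eta)=\eta\cdot d\log r(\xi).
$$
Let $S^\circ$ be the set where this restriction is nondegenerate, that is, where the Gauss--Kronecker curvature is nonzero. Ties between two nondegenerate maximizers lie on walls in the full simplex. Taking one branch to be a constant algebraic point gives the regular tie boundaries of its cell, such as the branch constructed for the cusp in \cite{A}.

\begin{theorem}\label{thm:walls}
Let $S$ be a wall of any model. There is a finite union $\mathcal H$ of rational hyperplanes, none containing $\mathcal A$, such that every compact subset of $S^\circ\setminus\mathcal H$ contains only finitely many algebraic points. If $S$ lies in the boundary of a logarithmic Voronoi cell with affine span $\mathcal A$, then $\mathcal H$ can be taken to be empty.
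\end{theorem}

\begin{proof}
We first show that an accumulation point of algebraic points is anomalous. We then compare this with the curvature, first for cells and then in general.

\medskip
\noindent\textit{Accumulation points.}
Take the normalization of the Zariski closure of the graph of $r$ in $\mathcal A_\C\times G$. Let $V$ be the open subset on which the projection $u$ to $\mathcal A_\C$ is \'etale. This is a smooth irreducible quasi-affine variety over $\Qbar$. Near any point of $\Omega$, the graph of the holomorphic extension of $r$ is a smooth local branch of the closure. It therefore lifts to a local inverse $x(u)$ of $V\to\mathcal A_\C$. The form $u\cdot d\log r$ vanishes on an open subset of $V$, hence on $V$. Taking $W$ to be the graph of $[u]$ gives a critical system. We identify each $T_xV$ with the direction space $\mathcal A_0$ of $\mathcal A_\C$.

Suppose that distinct algebraic points $u_j\in S$ converge to $u^*\in S^\circ$. The points $x(u_j)$ are algebraic, and they are special by Baker's theorem. Let $\Lambda_j\to L$ be as in Theorem~\ref{thm:main}(b). By Lemma~\ref{lem:closed}, the limit $x^*=x(u^*)$ is $(L,L)$-anomalous. Since $r(u_j)$ is positive, we have $\Lambda_j\cdot\log r(u_j)=0$, and so $L\cdot\log r(u^*)=0$. As $L$ is defined over $\R$, the space $L_0=L\cap\mathcal A_0$ is the complexification of a subspace of $T_{u^*}S$.

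\medskip
\noindent\textit{The boundary of a cell.}
There is a nonconstant arc $u(t)$ in $L\cap\mathcal A_\C$ through $u^*$ along which $L\cdot\log r$ is constant. Write $u(t)=u^*+t^a\xi+O(t^{a+1})$ with $0\ne\xi\in L_0$. Comparing coefficients of $t^a$ gives $\operatorname{Hess}\Phi(\xi,\eta)=0$ at $u^*$ for all $\eta\in L_0$, and in particular for $\eta=\bar\xi$. The second fundamental form at $u^*$ is therefore not definite. If $S$ bounds a cell, this form is semidefinite by convexity and nondegenerate by assumption. This contradiction proves the last assertion.

\medskip
\noindent\textit{General walls.}
Let $\mathcal E$ be the set of all pairs $(x,L)$ such that $x$ is $(L,L)$-anomalous, where $L$ now ranges over all nonzero complex subspaces. It is Zariski closed by Lemma~\ref{lem:closed}. Let $\mathcal E_0$ be the closed set of pairs $(x,L)$ for which some nonzero $\xi\in L\cap\mathcal A_0$ satisfies $\mathcal A_0\cdot d\log r(\xi)=0$ at $x$. Call a rational hyperplane \emph{proper} if it does not contain $\mathcal A$. We claim that if $(x,L)\in\mathcal E$ and $u(x)$ lies on no proper rational hyperplane, then $(x,L)\in\mathcal E_0$.

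Let $Z\subseteq V$ be the Zariski closure of an anomalous arc through $x$, and put $R=R(Z)$. We have $u(Z)\subseteq L$. By Lemma~\ref{lem:ax}(b), the map $Z\to(L+R)/R$ given by $u\bmod R$ has fibers of positive dimension. Choose $x'\in Z$ such that its fiber is smooth at $x'$ and $u'=u(x')$ lies on no proper rational hyperplane. Such points are Zariski dense in $Z$, because we have excluded only countably many proper closed subsets.

Let $F$ be the component of the fiber through $x'$. On $F$ we have $u-u'\in R$, and hence
$$
u'\cdot d\log r=u\cdot d\log r-(u-u')\cdot d\log r=0.
$$
By Lemma~\ref{lem:ax}(a), the rational subspace $R(F)$ contains $u'$. By the choice of $x'$, it contains $\mathcal A$, and therefore $\mathcal A_0$. Any nonzero tangent vector to $F$ at $x'$ now shows that $(x',L)\in\mathcal E_0$. Since $\mathcal E_0$ is closed, the claim follows.

By the claim, each irreducible component of $\mathcal E$ is covered by countably many closed sets, so it lies in one of them. Either it is contained in $\mathcal E_0$, or its image under $u$ lies in one proper rational hyperplane. Let $\mathcal H$ be the union of these finitely many hyperplanes. If the accumulation point $u^*$ were outside $\mathcal H$, then $(x^*,L)$ would lie in $\mathcal E_0$. The second fundamental form at $u^*$ would have a nonzero kernel vector in $L_0$, contrary to $u^*\in S^\circ$.
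\end{proof}

\end{document}
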